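# Matching Hand-Tuned Learning Rates by T-Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-rate-free methods are tested against the loss that a hand-tuned run actually reaches, but they are analyzed against a worst-case bound on that loss. We determine how closely the loss itself can be matched on convex $G$-Lipschitz functions. After $N$ oracle calls, one method comes within $O\big(G^2\sqrt{\sum_k\gamma_k^2/N}\big)$ of every subgradient run of at most $N$ steps, however its step sizes $\gamma_k$ were fitted to the problem. The unknown scale costs only an additive logarithmic number of calls. No method can improve this order, even against $K$ constant learning rates, until its budget is comparable to a full grid search. Matching the best of $K$ runs of length $n$ to within $\theta\gamma G^2$ therefore takes $\Theta(n\min\{K,\theta^{-2}\})$ calls, and matching it exactly takes at least $K(n-2)$. The upper bound extends to stochastic gradients at an iterated-logarithmic cost.

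## 1 Introduction

Let $f:\mathbb R^p\to\mathbb R$ be convex and $G$-Lipschitz, with an oracle that returns a value and a subgradient. The usual way to minimize $f$ is to iterate
$$x_{k+1}=x_k-\gamma_kg_k,\qquad g_k\in\partial f(x_k).$$
If the minimum $f_*$ is attained at distance $D$ from $x_0$, a constant learning rate $\gamma$ guarantees
$$\min_{k\le n}f(x_k)\le f_*+\frac{D^2}{2\gamma n}+\frac{\gamma G^2}{2}.\tag{1}$$
We call $\gamma G^2$ the *noise floor* of the rate $\gamma$. The right side of (1) is smallest at $\gamma=D/(G\sqrt n)$, where the error bound is $DG/\sqrt n$. D-Adaptation (Defazio and Mishchenko, 2023) reaches this order asymptotically without knowing $D$.

The experiments in that paper test something stronger: they compare the method with a learning rate tuned on the problem at hand. Tuning minimizes the left side of (1), while the theory competes with the right side. The two can be far apart. For $f(x)=G\|x-x_*\|$, every rate between $D/(Gn)$ and $2D/(Gn)$ gives error at most $2DG/n$.

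We ask how many oracle calls it takes to compete with the left side. Our method, T-Adaptation, uses $N\ge n$ calls and satisfies
$$f(\hat x_N)\le\min_{k\le n}f(x_k)+C\gamma G^2\sqrt{n/N}\tag{2}$$
simultaneously for an exponentially wide range of rates $\gamma$. The distance $D$ does not appear. At the cost of a constant number of runs, the method matches the actual loss of the best run up to any fixed fraction of its noise floor. The result also covers arbitrary schedules and momentum.

We then show that (2) is optimal. For a grid of $K$ rates, no method improves the order of the last term with fewer than $Kn/8$ calls. With $Kn+1$ calls, grid search removes that term.

Throughout, $C$ denotes an absolute constant.

## 2 Algorithm

A *baseline* is any run of the form
$$z_{k+1}=z_k-\gamma_kg_k,\qquad x_{k+1}=\beta x_k+(1-\beta)z_{k+1},\qquad 0\le k<n,\tag{3}$$
with $z_0=x_0$, $g_k\in\partial f(x_k)$, $\gamma_k\ge0$ and momentum $\beta\in[0,1)$. The case $\beta=0$ is the subgradient method. The step sizes and subgradients may be chosen with full knowledge of $f$. We measure the size of the steps by
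$$\Gamma=\Big(\frac1{1-\beta}\sum_{k<n}\gamma_k^2\Big)^{1/2}.$$

All baselines follow the same curve. Let $X(t)$ be the gradient flow from $x_0$, let $S(t)$ be its speed, and put $\phi(t)=f(X(t))$. Each iterate $x_k$ lies within $3G\Gamma$ of the flow at time $\gamma_0+\dots+\gamma_{k-1}$. For a constant rate, no momentum and even $n$, Lemmas 7 and 10 give the two-sided estimate
$$\phi(2\gamma n)-\gamma G^2\le\min_{k\le n}f(x_k)\le\phi(\gamma n/2)+\tfrac32\gamma G^2.$$
So, up to the noise floor, choosing a learning rate amounts to choosing a time $T$. With $N$ calls, the best choice roughly minimizes $\phi(T)+G^2T/N$. Since $\phi'=-S^2$, this is the time at which the flow slows to speed $G/\sqrt N$.

Algorithm 1 estimates this time in stages. The stage with threshold $\sigma$ finds a time at which the speed is at most $\sigma$.

---

**Algorithm 1: T-Adaptation**

**Input:** $x_0$, $T_0>0$.

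Query $g_0\in\partial f(x_0)$. Set $T=T_0$ and $\sigma=\|g_0\|/2$. If any query returns a zero subgradient, stop and return that point.

**Repeat** the following stage.

1. *Track.* Set $\varepsilon=\sigma^2T/400$. Run the subgradient method from $x_0$ with step size $\varepsilon/\max(\|g\|,\|g_0\|)^2$, where $g$ is the current subgradient, until the step sizes sum to $2T$. Shorten steps so that the sum passes exactly through $T/2$, $T$ and $2T$. Write $y(t)$ for the iterate at which the sum is $t$. Let $\bar y$ be the best iterate with $T\le t<2T$.
2. *Test.* If $\|y(T)-y(T/2)\|\le3\sigma T/8$, go to step 4.
3. *Probe.* Set $v=0$, $q=0$ and $\Delta=\sigma^2T$. While $q\le4/\sigma^2$, query $w=\bar y+\Delta v$ and obtain $g\in\partial f(w)$.
   - If $f(w)\le f(\bar y)-\Delta/2$ (a *hit*), double $\Delta$.
   - Otherwise (a *miss*), set $v\leftarrow v-g/(2\|g\|^2)$ and $q\leftarrow q+1/(4\|g\|^2)$.

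   When the loop ends, set $T=4\Delta/\sigma^2$.
4. Halve $\sigma$.

**Return**, after any number $N$ of calls, the best queried point $\hat x_N$.

---

The probe is what avoids a logarithmic factor. The right time may be many orders of magnitude beyond the current $T$, and testing each doubling would take a fresh run. The probe instead measures how much further the loss can fall along a slope of order $\sigma$. By convexity, the sets
$$\{v:\ f(\bar y+\Delta v)\le f(\bar y)-\Delta\}$$
shrink as $\Delta$ grows. Progress on $v$ therefore carries over from one level to the next, and each doubling costs one call.

**Theorem 1.** *Let $f$ be convex and $G$-Lipschitz. For every baseline with $\Gamma\ge T_0$ and every $N\ge\max\{n,\,40+4\log_2(\Gamma/T_0)\}$, Algorithm 1 satisfies*
$$f(\hat x_N)\le\min_{k\le n}f(x_k)+\frac{CG^2\Gamma}{\sqrt N}.$$

The algorithm is not given $G$, $D$, $f_*$, $N$ or the baseline. Taking $\Gamma=\gamma\sqrt n$ gives (2). The theorem follows from a comparison with the flow.

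**Theorem 2.** *For every $t\ge T_0$ and $N\ge10+2\log_2(t/T_0)$, Algorithm 1 satisfies*
$$f(\hat x_N)\le\phi(t)+\frac{CG^2t}{N}.$$

## 3 Why Not Match Exactly?

A tuned run can leave the flow and meet subgradients that other methods do not see. The next theorem shows that finding them can require trying essentially every learning rate for a whole run.

**Theorem 3.** *Fix $G>0$, rates $0<\gamma_1<\dots<\gamma_K$, integers $n\ge4$, $1\le r\le n-2$ and $N\ge1$, and $\zeta>0$. In sufficiently high dimension, for every randomized method that makes $N$ oracle calls and returns $\hat x$, there are a convex $G$-Lipschitz function $f$, an oracle for it, and an index $J$ such that:*

1. *The subgradient method with rate $\gamma_J$ is at a minimizer after $n$ steps. The same holds for every rate in $[\frac34\gamma_J,2\gamma_J]$ that is strictly closer to $\gamma_J$ than to the other grid points. The function is differentiable at all earlier iterates of these runs.*
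2. *The distance to the minimizers satisfies $\gamma_JG\sqrt r/128\le D\le\gamma_JG\sqrt n$.*
3. *With probability at least $1-\frac{N}{K(n-1-r)}-\zeta$,*
$$f(\hat x)-f_*\ge\frac{\gamma_JG^2}{256}\sqrt{\frac r{N+r}}.$$

The method may know $G$, $n$ and the grid, and may query anywhere.

With $r=1$, a method that matches the best run with probability $\pi$ on every problem needs at least $\pi K(n-2)$ calls. Grid search and random search are thus optimal even in their leading constant. Allowing any fixed multiple of the tuned error does not help, because that error is zero.

With $r=\lfloor n/2\rfloor$, the winning rate is within a constant factor of the textbook value $D/(G\sqrt n)$. On a grid of ratio two, a whole octave of rates solves the problem exactly. Yet with $n\le N\le Kn/8$ calls, the competing method is left, with constant probability, at the worst-case error $\Omega(DG/\sqrt N)$.

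To combine the two bounds, let $x_n^{(j)}$ be the last iterate of the run with rate $\gamma_j$. Let $\mathcal N(\theta)$ be the smallest budget with which some method achieves
$$f(\hat x)\le\min_{j\le K}\big\{f(x_n^{(j)})+\theta\gamma_jG^2\big\}$$
with probability at least $2/3$, on every convex $G$-Lipschitz problem in every dimension.

**Corollary 4.** *If $n\ge\max\{4,\log_2(\gamma_K/\gamma_1)\}$ and $0\le\theta\le1/512$, then*
$$\mathcal N(\theta)=\Theta\big(n\min\{K,\theta^{-2}\}\big),$$
*with absolute constants and the convention $0^{-2}=\infty$.*

## 4 Discussion

Theorem 2 contains the worst-case theory. Suppose $T_0\le D/G$. Since $\phi(t)\le f_*+D^2/(2t)$, the choice $t=D\sqrt N/G$ gives
$$f(\hat x_N)-f_*=O(DG/\sqrt N)\quad\text{for all }N\ge40+4\log_2\frac D{GT_0}.$$
The method is faster whenever the flow is. If $\phi(t)-f_*=O(t^{-\alpha})$, the error is $O(N^{-\alpha/(1+\alpha)})$. If the flow reaches a minimizer in finite time, the error is $O(1/N)$.

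### 4.1 Limitations

These are oracle complexity results. Our constants are large, and we report no experiments. Algorithm 1 uses function values, as grid search does.

The error term involves the global constant $G$, so it is informative when nonsmoothness or noise limits progress. It does not capture linear convergence on smooth problems. Theorem 1 compares with the iterates of a baseline, rather than with their average, and it does not cover preconditioned baselines such as Adam. Theorem 3 concerns constructed problems in high dimension and does not contradict the empirical success of D-Adaptation.

## 5 Related Work

To our knowledge, the cost of matching the actual loss of a tuned run had not been characterized before.

### 5.1 Distance adaptation

The non-asymptotic bound for D-Adaptation exceeds $DG/\sqrt N$ by a factor $\log(D/d_0)$, where $d_0$ is an initial lower bound on $D$. Prodigy (Mishchenko and Defazio, 2024) reduces this to its square root, in line with coin betting (Orabona and Pál, 2016). Bisection (Carmon and Hinder, 2022) makes the dependence doubly logarithmic. Attia and Koren (2024) and Khaled and Jin (2024) ask when tuned SGD can be matched, and take its worst-case rate as the benchmark.

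### 5.2 Faster rates on easier problems

Renegar and Grimmer (2022) and Jiang, Tang and Zhang (2026) adapt to unknown growth conditions. Such conditions must hold over a region, whereas $\phi$ depends on a single trajectory. Hinder and Jiang (2026) obtain an asymptotic $o(N^{-1/2})$ rate on each fixed finite-dimensional stochastic problem.

### 5.3 Hyper-parameter search

Hyperband (Li et al., 2018) saves work by ending unpromising runs early. Gupta, Moondra and Singh (2026) aggregate runs with different mirror maps and step sizes, at an additive regret cost proportional to the range of the losses. Theorem 3 applies to any such scheme that accesses $f$ through values and subgradients.

### 5.4 Techniques

Comparing discrete schemes with the flow through monotonicity is classical; see Peypouquet and Sorin (2010). Distance travelled is used as a step-size diagnostic by Pesme, Dieuleveut and Flammarion (2020), by Carmon and Hinder (2022), and in DoG (Ivgi, Hinder and Carmon, 2023). Our probe is the relaxation method of Agmon (1954) and Motzkin and Schoenberg (1954), applied to rescaled level sets. The rescaling is in the spirit of Renegar (2016).

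The lower bound builds on the hard function of Nemirovski and Yudin (1983) and on randomly hidden chains (Woodworth and Srebro, 2016; Carmon et al., 2020). Harvey et al. (2019) also steer the subgradient method through new coordinates while keeping its loss high.

## 6 Stochastic Variant

Suppose now that the oracle returns only a random vector $g$. Conditionally on the past, its mean lies in $\partial f(x)$ and $\mathbb E\|g\|^2\le G^2$. We keep the displacement test and replace the probe by bisection, following Carmon and Hinder (2022).

---

**Algorithm 2: SGD with T-Adaptation**

**Input:** $x_0$, $G$, an even integer $M$, a range $0<\Gamma_{\min}<\Gamma_{\max}$, and $\zeta\in(0,1/2)$.

Set $\sigma=40G/\sqrt M$, $H=\lceil\log_2(\Gamma_{\max}/\Gamma_{\min})\rceil$, $L=\lceil\log_2(H+1)\rceil$ and $T_i=2^{i+1}\Gamma_{\min}\sqrt M$.

1. A *trial* at index $i$ runs $M$ steps of SGD from $x_0$ with rate $T_i/M$. It reports *slow* if its iterates satisfy $\|y_M-y_{M/2}\|\le3\sigma T_i/8$, and *fast* otherwise. To label an index, take the majority of $2\lceil4\ln(L/\zeta)\rceil+1$ independent trials.
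2. Declare index $-1$ fast and index $H$ slow. Bisect until some $i$ is slow and $i-1$ is fast. Set $T=T_i$.
3. Run $2M$ fresh steps from $x_0$ with rate $T/M$. **Return** the average $\hat x$ of $y_M,\dots,y_{2M-1}$.

---

**Theorem 5.** *Algorithm 2 uses $O(ML\log(L/\zeta))$ stochastic gradients. With probability at least $1-\zeta$, it selects a time $T$ for which*
$$\mathbb E[f(\hat x)\mid T]\le\mathbb Ef(x_n)+\frac{CG^2\Gamma}{\sqrt M}$$
*for every stochastic run of (3) with a deterministic schedule, $n\le M$ and $\Gamma\in[\Gamma_{\min},\Gamma_{\max}]$.*

No function values or validation data are needed. A factor of order $L$ in the budget is already necessary for matching the worst-case rate (Carmon and Hinder, 2024, Theorem 2).

## 7 Conclusion

On convex Lipschitz problems, a constant number of runs recovers the benefit of hand tuning down to any fixed fraction of the tuned run's noise floor. A fraction $\theta$ costs order $\theta^{-2}$ runs, and this remains optimal until it becomes cheaper to search the whole grid.

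## References

- S. Agmon. The relaxation method for linear inequalities. *Canad. J. Math.*, 1954.
- A. Attia and T. Koren. How free is parameter-free stochastic optimization? *ICML*, 2024.
- H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Y. Carmon and O. Hinder. Making SGD parameter-free. *COLT*, 2022.
- Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. *COLT*, 2024.
- A. Defazio and K. Mishchenko. Learning-rate-free learning by D-Adaptation. *ICML*, 2023.
- S. Gupta, J. Moondra and M. Singh. Block-norm geometries for online mirror descent with sparse losses. arXiv:2602.13177, 2026.
- N. Harvey, C. Liaw, Y. Plan and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.
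- O. Hinder and Y. Jiang. Asymptotic lower bounds for continuous optimization. arXiv:2609.34303, 2026.
- M. Ivgi, O. Hinder and Y. Carmon. DoG is SGD's best friend. *ICML*, 2023.
- L. Jiang, K. Tang and Z. Zhang. Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. arXiv:2607.11878, 2026.
- A. Khaled and C. Jin. Tuning-free stochastic optimization. *ICML*, 2024.
- L. Li, K. Jamieson, G. DeSalvo, A. Rostamizadeh and A. Talwalkar. Hyperband. *JMLR*, 2018.
- K. Mishchenko and A. Defazio. Prodigy: an expeditiously adaptive parameter-free learner. *ICML*, 2024.
- T. Motzkin and I. Schoenberg. The relaxation method for linear inequalities. *Canad. J. Math.*, 1954.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- F. Orabona and D. Pál. Coin betting and parameter-free online learning. *NeurIPS*, 2016.
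- S. Pesme, A. Dieuleveut and N. Flammarion. On convergence-diagnostic based step sizes for stochastic gradient descent. *ICML*, 2020.
- J. Peypouquet and S. Sorin. Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time. *J. Convex Anal.*, 2010.
- J. Renegar. "Efficient" subgradient methods for general convex optimization. *SIAM J. Optim.*, 2016.
- J. Renegar and B. Grimmer. A simple nearly optimal restart scheme for speeding up first-order methods. *Found. Comput. Math.*, 2022.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

## Appendix A. Core Theory

We use one standard result about gradient flows.

**Proposition 6** (Brézis, 1973, Theorems 3.1 and 3.2). *For convex $f:\mathbb R^p\to\mathbb R$ there is a unique Lipschitz curve with $X(0)=x_0$ and $\dot X(t)=-\xi(t)$ almost everywhere, where $\xi(t)$ is the element of least norm in $\partial f(X(t))$. The speed $S(t)=\|\xi(t)\|$ is non-increasing, and $\phi(t)-\phi(t')=\int_t^{t'}S^2$ for $t\le t'$.*

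**Lemma 7.** *For $0\le t<t'$ and every point $u$:*

- *(a)* $S(t')^2(t'-t)\le\phi(t)-\phi(t')\le S(t)^2(t'-t)$.
- *(b)* $\phi(t')\le f(u)+\|u-X(t)\|^2/(2(t'-t))$.
- *(c)* $S(t')(t'-t)\le\|X(t')-X(t)\|\le S(t)(t'-t)$.
- *(d)* $S(t')\|X(t')-X(t)\|\le\phi(t)-\phi(t')$.

*Proof.* Parts (a) and (d), and the upper bound in (c), follow from the monotonicity of $S$ and from $\|X(t')-X(t)\|\le\int_t^{t'}S$. By convexity, the derivative of $\frac12\|X(\tau)-u\|^2$ is at most $f(u)-\phi(\tau)$. Hence
$$\int_t^{t'}(\phi(\tau)-f(u))\,d\tau\le\tfrac12\|X(t)-u\|^2.$$
This gives (b), since $\phi$ is non-increasing. For $u=X(t')$, part (a) bounds the integrand below by $S(t')^2(t'-\tau)$, which gives the lower bound in (c). ∎

Write $\tau_k=\sum_{l<k}\gamma_l$.

**Lemma 8.** *Let $z_0=x_0$ and $z_{k+1}=z_k-\gamma_kg_k$, where $g_k\in\partial f(x_k)$ for arbitrary points $x_k$. If $G_k\ge\max(\|g_k\|,S(0))$, then*
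$$\|z_k-X(\tau_k)\|^2\le\sum_{l<k}\big(2\gamma_l^2G_l^2+4\gamma_lG_l\|x_l-z_l\|\big).$$

*Proof.* On $[\tau_l,\tau_{l+1}]$ put $z(t)=z_l-(t-\tau_l)g_l$. Almost everywhere,
$$\frac d{dt}\|z(t)-X(t)\|^2=-2\langle g_l-\xi(t),x_l-X(t)\rangle+2\langle g_l-\xi(t),x_l-z(t)\rangle.$$
The first term is non-positive because $\partial f$ is monotone. The second is at most $4G_l(\|x_l-z_l\|+(t-\tau_l)G_l)$. Integrate and sum over $l$. ∎

**Lemma 9.** *For every baseline and all $k\le n\le N$, we have $\|x_k-X(\tau_k)\|\le3G\Gamma$ and*
$$\phi(2\Gamma\sqrt N)\le f(x_k)+\frac{9G^2\Gamma}{2\sqrt N}.$$

*Proof.* We may assume $\Gamma>0$. The difference $e_k=x_k-z_k$ satisfies $e_{k+1}=\beta(e_k+\gamma_kg_k)$, so $\|e_k\|\le G\sum_{l<k}\beta^{k-l}\gamma_l$. Cauchy–Schwarz gives $\|e_k\|\le G\Gamma$. Using $2\gamma_k\gamma_l\le\gamma_k^2+\gamma_l^2$, we also get
$$\sum_{k<n}\gamma_k\|e_k\|\le\frac{G\beta}{1-\beta}\sum_{k<n}\gamma_k^2=\beta G\Gamma^2.$$
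Lemma 8 now yields $\|z_k-X(\tau_k)\|^2\le(2(1-\beta)+4\beta)G^2\Gamma^2\le4G^2\Gamma^2$. The first claim follows by the triangle inequality.

Since $\tau_k\le\Gamma\sqrt N$, the second claim is Lemma 7(b) with $u=x_k$, $t=\tau_k$ and $t'=2\Gamma\sqrt N$. ∎

### A.1 One stage

**Lemma 10.** *Consider a subgradient run from $x_0$ whose step sizes satisfy $\gamma_k\max(\|g_k\|,S(0))^2\le\varepsilon$ and whose partial sums include $T$ and $2T$. Its iterates satisfy $\|y(t)-X(t)\|^2\le2\varepsilon t$. The best iterate $\bar y$ with $T\le t<2T$ satisfies*
$$f(\bar y)\le\phi(T)+\tfrac32\varepsilon.$$

*Proof.* The first claim is Lemma 8 with $x_k=z_k$. For the second, expand the squared distance to $X(T)$ at each step and use convexity:
$$\sum_{k:\,T\le\tau_k<2T}\gamma_k\big(f(y(\tau_k))-\phi(T)\big)\le\tfrac12\|y(T)-X(T)\|^2+\tfrac12\varepsilon T\le\tfrac32\varepsilon T.$$
The weights on the left sum to $T$. ∎

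The tracking step satisfies this hypothesis because $S(0)\le\|g_0\|$. There $\sqrt{\varepsilon T}=\sigma T/20$. So every iterate is within $\sigma T/10$ of the flow, and the errors at $T/2$ and $T$ sum to at most $(1+\sqrt2)\sigma T/20\le\sigma T/8$.

**Lemma 11.** *Suppose $\|y-X(T/2)\|+\|y'-X(T)\|\le\sigma T/8$. If $\|y'-y\|\le3\sigma T/8$, then $S(T)\le\sigma$. Otherwise $S(T/2)\ge\sigma/2$.*

*Proof.* The distance $\|X(T)-X(T/2)\|$ is at most $\sigma T/2$ in the first case and at least $\sigma T/4$ in the second. Apply Lemma 7(c). ∎

**Lemma 12.** *Suppose a probe starts with $S(T)\le2\sigma$.*

- *(a) A hit at level $\Delta$ has $f(w)\le\phi(\Delta/(16\sigma^2))$.*
- *(b) If the probe ends at level $\Delta$, then $S(4\Delta/\sigma^2)\le\sigma$.*

*Proof.* Every level satisfies $\Delta\ge\sigma^2T=400\varepsilon$.

(a) By Lemma 10 and then Lemma 7(a),
$$f(w)\le\phi(T)+\tfrac32\varepsilon-\frac\Delta2\le\phi(T)-\frac\Delta4\le\phi\Big(T+\frac\Delta{16\sigma^2}\Big).$$
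The claim follows because $\phi$ is non-increasing.

(b) Let $T'=4\Delta/\sigma^2$ and suppose $S(T')>\sigma$. Write $\bar y=y(t)$, where $T\le t<2T\le T'/2$. Lemma 7(a) gives $\phi(t)-\phi(T')>2\Delta$. By continuity, some $u=X(t')$ with $t<t'<T'$ has $f(u)=\phi(t)-\frac32\Delta$. By Lemma 7(d), $\|u-X(t)\|\le3\Delta/(2\sigma)$.

We have $\|\bar y-X(t)\|\le\Delta/(10\sigma)$. Since $S(t)\le2\sigma$, convexity gives $f(\bar y)\ge\phi(t)-\Delta/5$. Therefore $v_*=(u-\bar y)/\Delta$ satisfies
$$\|v_*\|\le2/\sigma,\qquad f(\bar y+\Delta v_*)\le f(\bar y)-\Delta.$$
By convexity, the second inequality also holds with any level $\Delta'\le\Delta$ in place of $\Delta$. At a miss at level $\Delta'$ we thus have
$$\Delta'\langle g,v-v_*\rangle\ge f(\bar y+\Delta'v)-f(\bar y+\Delta'v_*)>\Delta'/2.$$
The update therefore reduces $\|v-v_*\|^2$ by at least $1/(4\|g\|^2)$, which is the increase in $q$. Hits change neither $v$ nor $q$. Hence $q\le\|v_*\|^2\le4/\sigma^2$ at the end, contradicting the stopping rule. ∎

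**Lemma 13.** *At the start of each stage:*

- *(A) $S(T)\le2\sigma$.*
- *(B) Either $T=T_0$, or some queried point has value at most $\phi(T/128)$.*

*After the tracking step, the best queried value is at most $\phi(t)+4\sigma^2t$ for every $t\ge T_0$.*

*Proof.* Both properties hold initially. If the probe is skipped, Lemma 11 gives $S(T)\le\sigma$ and $T$ is unchanged. Both properties then hold after $\sigma$ is halved.

If the probe runs to its end, Lemma 12(b) gives (A) for $T'=4\Delta/\sigma^2$. If it had a hit, the last one was at level $\Delta/2$, and Lemma 12(a) gives (B).

If it had no hit, then $T'=4T$. Lemma 11 gives $S(T/2)\ge\sigma/2$, so $\phi(T/4)-\phi(T)\ge\sigma^2T/16\ge\frac32\varepsilon$. Lemma 10 then gives $f(\bar y)\le\phi(T/4)\le\phi(T'/128)$, which is (B).

For the last claim, recall that $f(\bar y)\le\phi(T)+\frac32\varepsilon$.

- If $t\ge T$, then (A) and Lemma 7(a) give $\phi(T)\le\phi(t)+4\sigma^2(t-T)$, and $\frac32\varepsilon\le4\sigma^2T$.
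- If $T/128\le t<T$, then $\phi(T)\le\phi(t)$ and $\frac32\varepsilon\le\sigma^2t$.
- If $T_0\le t<T/128$, then (B) provides a value at most $\phi(t)$. ∎

### A.2 Counting oracle calls

*Proof of Theorem 2.* The claim is immediate if the algorithm finds a zero subgradient, so suppose it does not.

Each hit doubles $\Delta/\sigma^2$, and this quantity does not decrease between probes. The $j$th hit overall therefore occurs with $\Delta/\sigma^2\ge2^{j-1}T_0$. If at least $N/2$ calls are hits, Lemma 12(a) gives
$$f(\hat x_N)\le\phi(2^{N/2-5}T_0)\le\phi(t).$$

Otherwise more than $N/2$ calls are not hits. A stage has at most $2TG^2/\varepsilon+3=800G^2/\sigma^2+3$ tracking steps and at most $16G^2/\sigma^2+1$ misses. As $G^2/\sigma^2\ge4$, their total is at most $817G^2/\sigma^2$.

Let $\sigma$ be the threshold at the $N$th call. Summing over the stages and including the initial call gives $N/2\le1100G^2/\sigma^2$. Lemma 13, applied to the preceding stage, now gives
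$$f(\hat x_N)\le\phi(t)+16\sigma^2t\le\phi(t)+35200\,G^2t/N.$$
If there is no preceding stage, the same bound follows from $f(x_0)\le\phi(t)+\|g_0\|^2t$. ∎

*Proof of Theorem 1.* Take $t=2\Gamma\sqrt N\ge T_0$. Since $12+\log_2N\le N/2$ for $N\ge40$, the assumption on $N$ implies $N\ge10+2\log_2(t/T_0)$. Combine Theorem 2 with Lemma 9. ∎

## Appendix B. Lower Bound

It suffices to treat $G=2$. For general $G$, build the function for the rates $\gamma_jG/2$ and multiply it by $G/2$.

The first step of a run records its learning rate in one coordinate. This sends the run into one of $K$ chains of affine pieces. All chains look alike until their last $r$ steps, where one of them also moves the run along a hidden direction. That direction solves a further chain, which is too long to traverse within the budget.

### B.1 Construction

Set
$$m=n-1-r,\qquad M=N+r,\qquad\kappa=\frac1{4\sqrt n},\qquad R=7n\gamma_K,$$
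$$h_j=\frac{\gamma_j}{32}\sqrt{\frac rM},\qquad\delta=\frac{h_1}{2(M+1)}.$$
Write $x=(a,b,w)\in\mathbb R\times\mathbb R\times\mathbb R^P$ and let $x_0=0$.

We use the labels $(0,i)$ for $1\le i\le M$, and $(j,i)$ for $1\le j\le K$, $1\le i<n$. Assign them to distinct coordinates of $w$ uniformly at random, and write $w_{j,i}$ for the coordinate with label $(j,i)$.

Three pieces do not depend on the assignment:
$$W=2\|x\|-R,\qquad Q=\tfrac14\|w_-\|-\kappa b,\qquad U=\delta-a,$$
where $w_-$ is the negative part of the whole vector $w$. The chains are
$$\begin{aligned}
\ell_{0,i}&=-w_{0,i}-i\delta&&(1\le i\le M),\\
\ell_{j,1}&=\frac{2\gamma_ja-\gamma_j^2}{4\gamma_K}-b-w_{j,1}&&(j\ge1),\\
\ell_{j,i}&=\tfrac12w_{j,i-1}-w_{j,i}-\kappa b-\delta&&(j\ge1,\ 2\le i<n).
\end{aligned}$$
Let $F_0$ be the maximum of $W$, $Q$, $U$, all of chain $0$, and the first $m$ pieces of every other chain. For $1\le J\le K$, define
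$$F_J=\max\Big\{F_0,\ -h_J,\ \max_{m<i<n}(\ell_{J,i}-\Lambda)\Big\},\qquad\Lambda=\frac1{4\sqrt{rM}}\sum_{i=1}^Mw_{0,i}.$$

The oracle returns the value and a subgradient of the first maximizing piece in a fixed order. For $W$ and $Q$ it uses the subgradient of least norm.

Every piece other than $W$ is $\frac32$-Lipschitz and is at most $\delta$ at the origin. So each $F_J$ is convex and $2$-Lipschitz, and $W$ is the only maximizing piece when $\|x\|>4R$.

### B.2 The tuned run

**Lemma 14.** *For every assignment, $F_J$ has minimum $-h_J$ and satisfies parts 1 and 2 of Theorem 3.*

*Proof.* Let $\gamma$ be a rate as in part 1. Then $\delta<\gamma/4$ and $h_J\le\gamma/24$. Inductively, $\|x_k\|\le\frac32\gamma k\le3n\gamma_K$, so $W\le-n\gamma_K<-h_J$ throughout the run.

At $x_0$ the only positive piece is $U$, so $x_1=(\gamma,0,0)$. There
$$\ell_{j,1}=\frac{\gamma^2-(\gamma-\gamma_j)^2}{4\gamma_K}.$$
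This is strictly largest, and positive, for $j=J$. All remaining pieces are non-positive. The next step therefore uses $\ell_{J,1}$.

We claim that for $2\le i\le n$ the iterate $x_i$ has the following form:

- $a\in[\gamma/2,\gamma]$ and $b=\gamma(1+(i-2)\kappa)$.
- $w_{J,i-1}=\gamma$, and $w_{J,l}=\gamma/2$ for $l<i-1$.
- Every $w_{0,l}$ equals $\gamma\max(0,i-1-m)/(4\sqrt{rM})$.
- All other coordinates are zero.

This holds for $i=2$. At any such point,
$$\kappa b\le\gamma(\kappa+n\kappa^2)\le\tfrac3{16}\gamma,\qquad0\le\Lambda\le\tfrac1{16}\gamma.$$
If $i<n$, the $i$th piece of chain $J$, including $-\Lambda$ when $i>m$, is therefore at least $\gamma/4-\delta>0$.

All other pieces are negative. We have $U\le-\gamma/4$, $\ell_{j,1}\le a/2-b\le-\gamma/2$, $Q=-\kappa b$ and $\ell_{0,l}<-w_{0,l}$. Every remaining chain piece has $\frac12w_{j,l-1}\le w_{j,l}$, and so is at most $-\kappa b$. Thus the $i$th piece of chain $J$ is the unique maximizer. A step along its gradient gives the claimed form for $i+1$.

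At $x_n$ there is no next piece. There $\kappa b\ge n\kappa^2\gamma=\gamma/16\ge h_J$ and $w_{0,l}=\frac\gamma4\sqrt{r/M}\ge h_J$. The bounds above show that every piece is at most $-h_J$. Hence $x_n$ is a minimizer.

For $\gamma=\gamma_J$, the form of $x_n$ gives $D^2\le\|x_n\|^2\le2\gamma_J^2n$. Conversely, every minimizer has $w_{0,l}\ge h_J-M\delta\ge h_J/2$ for all $l$. So $D\ge h_J\sqrt M/2=\gamma_J\sqrt r/64$. ∎

### B.3 Every other method

Run the given method on $F_0$. It produces $N+1$ points: its queries and its output. At any moment, let $q_j$ be the largest index of a piece of chain $j$ returned so far, or $0$ if there is none.

Call a point *blind* if $\|x\|>4R$, or if $|w_{j,i}|\le\delta/3$ for every label with $i>q_j$ at the moment the point is produced.

**Lemma 15.** *For $P$ large enough, independently of the method, all $N+1$ points are blind with probability at least $1-\zeta$. On that event, $\sum_{j\ge0}q_j\le N$ at the end.*

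*Proof.* Let $A=M+K(n-1)$ be the number of labels, and fix a label $(j,i)$. Remove from $F_0$ all pieces of chain $j$ with index at least $i$. The reduced function does not involve the position of this label. While $q_j<i$, no removed piece has been returned, so the method produces the same points on both functions.

Condition on the method's randomness and on the positions of the other labels. The run on the reduced function is then fixed, and $(j,i)$ is uniform over at least $P-A$ positions. A point of norm at most $4R$ has at most $(12R/\delta)^2$ coordinates exceeding $\delta/3$ in magnitude. A union bound over points and labels bounds the probability that some point is not blind by
$$\frac{A(N+1)(12R/\delta)^2}{P-A}.$$
This is at most $\zeta$ for large $P$.

A query of norm greater than $4R$ returns $W$. Consider any other blind query, and a piece with index $i\ge q_j+2$. If $j\ge1$, then $\ell_{j,i}\le-\kappa b-\delta/2<Q$. If $j=0$, then
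$$\ell_{0,i}\le\delta/3-i\delta<-\delta/3-(q_0+1)\delta\le\ell_{0,q_0+1}.$$
Such a piece is never returned. Each query therefore increases $\sum_jq_j$ by at most one. ∎

*Proof of Theorem 3.* Draw $J$ uniformly, independently of the run on $F_0$. On the event of Lemma 15, at most $N/m$ chains end with $q_j\ge m$. So with probability at least $1-N/(Km)-\zeta$, all points are blind and $q_J<m$ throughout. We show that on this event the method behaves identically on $F_J$.

At points of norm greater than $4R$, both oracles return the piece $W$, whose value is positive.

At any other point of the run, blindness and $q_J<m$ give $|w_{J,i}|\le\delta/3$ for all $i\ge m$. Cauchy–Schwarz gives $-\Lambda\le\frac14\|w_-\|$. Hence
$$\ell_{J,i}-\Lambda\le Q-\delta/2\qquad(m<i<n).$$
Also $q_0\le N<M$, so
$$F_0\ge\ell_{0,M}\ge-(M+1)\delta\ge-h_J/2.$$
None of the additional pieces of $F_J$ is therefore maximal, and the two oracles agree at every query.

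The output is thus the same, and $F_J(\hat x)\ge-h_J/2$. By Lemma 14, its error is at least
$$\frac{h_J}2=\frac{\gamma_J}{64}\sqrt{\frac r{N+r}},$$
which is the stated bound for $G=2$. By averaging, some fixed $J$ and assignment give at least the stated probability over the method's randomness. ∎

*Proof of Corollary 4.* Grid search uses at most $Kn+1$ calls. For $\theta>0$, apply Theorem 1 with $T_0=\gamma_1$ and $\Gamma=\gamma_j\sqrt n$. Its logarithmic requirement is $O(n)$, so $O(n/\theta^2)$ calls suffice.

For the lower bound, take $r=\lfloor n/2\rfloor$ and $\zeta=1/10$ in Theorem 3. Then $r\ge n/3$ and $n-1-r\ge n/4$. If $N\le Kn/8$, the error bound in part 3 holds with probability at least $2/5>1/3$. Success with probability $2/3$ then requires $256\,\theta\ge\sqrt{r/(N+r)}$. This is impossible for $\theta=0$. For $0<\theta\le1/512$ it gives
$$N\ge\frac{3r}{4(256\,\theta)^2}\ge\frac n{(512\,\theta)^2}.\qquad∎$$

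## Appendix C. Stochastic Setting

With deterministic step sizes, Lemma 8 holds with $G_k=G$ and each norm replaced by its root mean square. Indeed, $X(t)$ and $\xi(t)$ are deterministic, and $x_l$ is fixed before $g_l$ is drawn. The first term in that proof therefore has non-positive expectation, and Cauchy–Schwarz bounds the second. Using Minkowski's inequality for $e_k$, the proof of Lemma 9 then gives
$$\phi(2\Gamma\sqrt M)\le\mathbb Ef(x_n)+\frac{9G^2\Gamma}{2\sqrt M}.\tag{4}$$

*Proof of Theorem 5.* Consider a run with rate $T/M$, and put $\varepsilon=TG^2/M=\sigma^2T/1600$. Its mean squared distance from the flow at time $t$ is at most $2\varepsilon t$. The sum of its errors at $T/2$ and $T$ thus has root mean square at most $(1+\sqrt2)\sigma T/40\le\sigma T/16$. By Markov's inequality applied to the square, each trial satisfies the hypothesis of Lemma 11 with probability at least $3/4$.

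Bisection labels at most $L$ indices, which gives the stated cost. By Hoeffding's inequality and a union bound, with probability at least $1-\zeta$ a majority of the trials satisfy that hypothesis at every labelled index. Each label then agrees with at least one such trial. By Lemma 11, the selected $T=T_i$ has two properties:

- Either $i=H$, or $S(T)\le\sigma$.
- Either $i=0$, or $S(T/4)\ge\sigma/2$.

Taking expectations in the proof of Lemma 10 and using Jensen's inequality gives
$$\mathbb E[f(\hat x)\mid T]\le\phi(T)+\tfrac32\varepsilon.$$
We claim that the right side is at most $\phi(t)+\sigma^2t$ for every $t\in[T_0,T_H]$.

- If $t>T$, then $i<H$. So $\phi(T)\le\phi(t)+\sigma^2(t-T)$, and $\frac32\varepsilon\le\sigma^2T$.
- If $T/8\le t\le T$, then $\phi(T)\le\phi(t)$ and $\frac32\varepsilon\le\sigma^2t$.
- If $t<T/8$, then $i>0$. So $\phi(t)-\phi(T)\ge S(T/4)^2T/8\ge\sigma^2T/32\ge\frac32\varepsilon$.

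Finally, take $t=2\Gamma\sqrt M\in[T_0,T_H]$. Then $\sigma^2t=3200\,G^2\Gamma/\sqrt M$, and (4) completes the proof. ∎
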